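# Nonlinear Multi-Teacher Aggregation: A Sharp Variance-Reduction Law in Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In squared Euclidean error, the average of $K$ independent teachers is within a factor $1+1/K$ of the best consensus, whatever the teachers' distribution. We find the corresponding law for optimal transport, where the consensus is a nonlinear function of the teachers.

For every metric on $V$ tokens and every Wasserstein order $\alpha\ge1$, an explicit convex program is within a factor $1+O((\log V/K)^{1/\max\{\alpha,2\}})$ of the best consensus. No operator has a better worst-case rate.

For teachers with $N$ atoms placed anywhere in a Hilbert space and quadratic cost, the factor is $1+O(\sqrt{\log(NK)/K})$, independently of the dimension. This is optimal for $K\le N$ in every dimension at least three. The guarantees need no bound on the diameter, no density and no regularity of transport maps.

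**Index Terms:** Knowledge Distillation, Ensemble Learning, Variance Reduction, Wasserstein Barycenters, Minimax Rates

### Why a Nonlinear Variance Law Is Needed

The classical ensemble bound is useful because it is relative: the error of the aggregate is a fraction of the teachers' own disagreement, however small that disagreement is. It also needs nothing beyond a finite variance. Existing statistical bounds for transport-based aggregation give up one of these two properties. This paper keeps both and determines the price.

## I. Introduction

Multi-teacher distillation trains a student on an aggregate of several teachers' output distributions [1], [2]. Flouro and Chadwick [1] prove variance reduction for aggregates that are linear in the teacher weights, and leave the nonlinear case open. Among their nonlinear constructions are operators that minimize a weighted discrepancy to the teachers.

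We ask: *how many teachers does the best possible operator need in order to approach the consensus of the whole teacher population?* We answer this for Wasserstein discrepancies. The consensus is then the Wasserstein barycenter [3], which has been used to ensemble models whose labels have a semantic geometry [4].

### A. Motivation: Three Obstacles

1. *Linear pooling can fail.* Take the tokens $\{-1,0,1\}$ with squared distance as cost, and let each teacher be a point mass at a random sign. The best consensus has expected cost $1$. The linear pool has expected cost $2$ for every $K$.
2. *Disagreement can be small.* Teachers may agree on almost all of their mass. An error bound proportional to the diameter of the token space then exceeds the quantity being estimated.
3. *Vocabularies are large.* A guarantee that needs more teachers than tokens does not apply to language models.

### B. Related Work

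Le Gouic, Paris, Rigollet and Stromme [5] prove a $1/K$ rate for the squared distance to the barycenter. They assume that the transport potentials from the unknown barycenter are strongly convex and smooth, with nearby constants. Carlier, Delalande and Mérigot [6] obtain the rate $K^{-1/30}$ for the distance under density assumptions. On a finite vocabulary, stochastic mirror descent has additive excess cost of order $\mathrm{diam}^\alpha\sqrt{\log V/K}$; see Dvinskikh [7].

Relative guarantees are known through coresets. For $N$-atom measures in $\mathbb R^d$, these retain $\mathrm{poly}(N,d)$ measures [8], or $\tilde O(dN/\varepsilon^2)$ measures when the atoms have equal weights [9]. A coreset preserves the cost of every $N$-atom candidate, which is more than we require. For Euclidean point masses, a number of samples depending only on the accuracy and the order suffices [10], [11].

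### C. Approach

We express the aggregate as a transport plan issuing from one teacher. We regularize the entropy of the plan's *cost*, so that mass on which the teachers agree contributes nothing. Hardy's inequality then controls all length scales at once.

Several ingredients come from earlier work:

- The passage from stability to expected loss follows [12], [13].
- Entropies weighted by scale appear in online learning [14], and multilevel entropic regularization appears in [15].
- Averages of a few sampled atoms serve as candidate centers in [10], and as candidate barycenter supports in [16].
- Our Euclidean lower bound uses the chains of atoms of Andoni, Naor and Neiman [17], together with Assouad's method.

### D. Contributions

1. The optimal relative variance law on finite vocabularies, for every order $\alpha\ge1$.
2. A dimension-free law for teachers with arbitrary $N$-point supports in a Hilbert space.
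3. Lower bounds against all operators, including one in $\mathbb R^3$.
4. A $(1+\varepsilon)$-approximate barycenter of any weighted ensemble, computed from a sample of size logarithmic in the support size.

## II. Framework for Nonlinear Variance Reduction

### A. Setup and Notation

**Definition II.1 (Teacher Population).** Let $(\mathcal X,\delta)$ be a metric space and let $\alpha\ge1$. Write
$$D(q,p)=\min_{Y\sim q,\ Z\sim p}\mathbb E\,\delta(Y,Z)^\alpha,\qquad W=D^{1/\alpha}.$$
Teachers are finitely supported distributions drawn independently from an unknown law $P$. Put
$$F(q)=\mathbb E_{p\sim P}D(q,p),\qquad F^*=\inf_qF(q),$$
where $q$ ranges over all distributions on $\mathcal X$. We assume $F^*<\infty$.

**Definition II.2 (Variance Ratio).** An operator $G$ has *variance ratio* $\rho$ on a class of populations if every $P$ in the class satisfies
$$\mathbb E\,F\big(G(p^{(1)},\dots,p^{(K)})\big)\le(1+\rho)F^*.$$

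If $D$ were squared Euclidean distance between probability vectors, $F^*$ would be the variance of one teacher, and averaging would have ratio $1/K$. In our setting, the triangle inequality for $W$ shows that a single teacher $p_0\sim P$ satisfies
$$\mathbb E\,F(p_0)\le2^\alpha F^*.\tag{1}$$

The positive constants $C$ and $c$ depend only on $\alpha$ and may change between occurrences.

### B. The Two Variance Laws

**Theorem II.3 (Finite Vocabularies).** *Let $\alpha\ge1$, $V\ge2$, $K\ge1$, and*
$$\rho_{V,K}=\min\Big\{1,\Big(\frac{\log V}{K}\Big)^{1/\max\{\alpha,2\}}\Big\}.$$

*(a) On every metric space with at most $V$ points, some operator has variance ratio $C\rho_{V,K}$ on all populations.*

*(b) If $V\ge6$, there is such a space on which no operator has variance ratio below $c\rho_{V,K}$.*

**Theorem II.4 (Free Supports).** *Let $\mathcal X$ be a separable Hilbert space, $\alpha=2$ and $N\ge2$. Consider all populations whose teachers have at most $N$ atoms each.*

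*(a) Some operator has variance ratio $C\min\{1,\sqrt{\log(NK)/K}\}$.*

*(b) If $\dim\mathcal X\ge3$ and $K\le N$, no operator has variance ratio below $c\min\{1,\sqrt{\log N/K}\}$.*

In Theorem II.4 the supports may differ between teachers, and the benchmark $F^*$ has no support restriction.

## III. The Anchored Entropy Operator

Throughout this section, $\alpha\ge2$.

### A. Menus and Plans

Fix a finitely supported *anchor* $p_0$ and a number $\theta\in(0,1/2]$.

**Definition III.1 (Menu).** A menu assigns to each atom $x$ of $p_0$ a finite *row* of labels. Each label $a$ in this row has a position $y_a\in\mathcal X$ and a radius $r_a\ge\delta(x,y_a)$.

The row is partitioned into *blocks* $j=1,\dots,B_x$. Labels in block $j$ share a radius, whose $\alpha$-th power is the *scale* $c_j$. We require $0=c_1<c_2\le\dots\le c_{B_x}$, and that block $1$ contain exactly one label. Let $B=\sum_xB_x$.

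A *plan* $\pi$ is a distribution on labels that gives mass $p_0(x)$ to row $x$. Its output $q_\pi$ is the law of $y_a$. Suppressing the row index, write $w_j$ for the mass of block $j$ and $\mu_j$ for the conditional law in that block. Set
$$U_j=w_1+\dots+w_j,\qquad|\pi|=\sum_x\sum_jc_jw_j.$$
Exactly one plan has $|\pi|=0$. We call it *trivial*; its output is $p_0$.

For a label $a$ in row $x$, define the clipped cost
$$\kappa(a,z)=\begin{cases}\delta(y_a,z)^\alpha&\text{if }\delta(x,z)\le r_a/\theta,\\ \delta(x,z)^\alpha&\text{otherwise.}\end{cases}$$
Let $\ell_p(\pi)$ be the optimal cost of transporting $\pi$ to $p$ under $\kappa$. It is convex and piecewise linear in $\pi$. In the second case above, $|\delta(y_a,z)-\delta(x,z)|\le\theta\,\delta(x,z)$. Hence
$$(1-\theta)^\alpha\ell_p(\pi)\le D(q_\pi,p)\le(1+\theta)^\alpha\ell_p(\pi).\tag{2}$$

**Lemma III.2 (Changing a Label).** *Let $a,a'$ lie in one row, and let $r$ be the larger of their radii. With $L_0=2\alpha3^{\alpha-1}\theta^{1-\alpha/2}$,*
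$$\kappa(a',z)-\kappa(a,z)\le L_0\sqrt{r^\alpha\,(r^\alpha+\kappa(a,z))}.$$

*Proof.* If $\delta(x,z)>r/\theta$, the two costs are equal. Otherwise put $t=\kappa(a,z)^{1/\alpha}$. Both $t$ and $\kappa(a',z)^{1/\alpha}$ are within $r$ of $\delta(x,z)$, so the difference of costs is at most $2\alpha r(t+2r)^{\alpha-1}$. Split the exponent as $(\alpha/2-1)+\alpha/2$. Use $t+2r\le3r/\theta$ on the first factor and $(t+2r)^\alpha\le3^\alpha(t^\alpha+r^\alpha)$ on the second. ∎

A *$p$-potential* is a function $f$ on labels, together with points $z_a\in\operatorname{supp}p$, such that
$$f(a')-f(a)\le\kappa(a',z_a)-\kappa(a,z_a)\quad\text{for all }a,a'.\tag{3}$$
We write $k(a)=\kappa(a,z_a)$.

**Assumption R (Regular Blocks).** There are $L\ge L_0$ and $\Lambda\ge1+\log B$ such that the probability simplex of each block $j$ carries a continuous function $\Psi_j$ with the following properties.

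- It is strictly convex and takes values in $[0,\Lambda]$.
- It is $C^2$ in the relative interior and has slope $-\infty$ from the boundary into the interior.
- For every teacher $p$, every $p$-potential, every positive law $\mu$ on the block and every zero-sum vector $u$ on the block,
$$\langle f,u\rangle^2\le L^2c_j\,\nabla^2\Psi_j(\mu)[u,u]\,\big(c_j+\mathbb E_\mu k\big).\tag{4}$$

Blocks with one label satisfy this with $\Psi_j=0$. We verify the assumption for each menu that we use.

### B. The Regularizer

For a parameter $A>0$, define
$$R(\pi)=2\Lambda|\pi|+\sum_x\Big[\sum_{j\ge2}c_jw_j\log\frac{c_jw_j}{A}+\sum_{j<B_x}(c_{j+1}-c_j)U_j\log\frac{U_j}{p_0(x)}+\sum_jc_jw_j\Psi_j(\mu_j)\Big].$$
Every summand is convex and continuous in $\pi$. For the last sum this holds because $w_j\Psi_j(\mu_j)$ is the perspective of a bounded convex function.

**Lemma III.3 (Range).** *Every plan satisfies $R(\pi)\ge\Lambda|\pi|-A$. If $|\pi|\le e^\Lambda A$, then $R(\pi)\le4\Lambda|\pi|$.*

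*Proof.* Since $t\log(t/A)\ge-A/B-t\log B$, the first sums total at least $-A-|\pi|\log B$. They total at most $\Lambda|\pi|$ when $|\pi|\le e^\Lambda A$.

Next, $U_j-p_0(x)\le U_j\log(U_j/p_0(x))\le0$. Summation by parts places the total of the second sums in $[-|\pi|,0]$. The total of the third sums lies in $[0,\Lambda|\pi|]$. ∎

The next estimate is the central one. It involves neither the diameter nor the number of distinct scales.

**Lemma III.4 (Relative Lipschitz Bound).** *Let $\pi$ be a positive plan and $p$ a teacher. There is a subgradient $f$ of $\ell_p$ at $\pi$ such that, for every vector $v$ with zero row sums,*
$$\langle f,v\rangle^2\le11L^2\,\nabla^2R(\pi)[v,v]\,\big(|\pi|+\ell_p(\pi)\big).$$

*Proof.* Take an optimal coupling and an optimal dual pair $(f,g)$ for the linear program defining $\ell_p(\pi)$. Then $f$ is a subgradient. Let $z_a$ be the cheapest point that the coupling pairs with $a$. Dual feasibility and complementary slackness give (3), and the choice of $z_a$ gives $\mathbb E_\pi k\le\ell_p(\pi)$.

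In one row, let $v_j$ be the sum of $v$ over block $j$. Put
$$S_j=v_1+\dots+v_j,\qquad f_j=\mathbb E_{\mu_j}f,\qquad h_j=(\mathbb E_{\mu_j}k)^{1/2}.$$
On block $j$, write $v=v_j\mu_j+w_ju_j$, where $u_j$ has sum zero. The row contributes
$$\sum_jv_jf_j+\sum_jw_j\langle f,u_j\rangle$$
to $\langle f,v\rangle$. We bound the two sums separately.

*Between blocks.* Define
$$\bar f_j=\frac{\sum_{i\le j}w_if_i}{U_j},\quad\bar h_j=\frac{\sum_{i\le j}w_ih_i}{U_j},\quad\xi_j=v_j-\frac{w_jS_j}{U_j},\quad\omega_j=\frac{w_jU_{j-1}}{U_j}.$$
For $j\ge2$, direct expansion gives
$$v_jf_j=(f_j-\bar f_{j-1})\xi_j+S_j\bar f_j-S_{j-1}\bar f_{j-1},$$
$$\frac{\xi_j^2}{\omega_j}=\frac{v_j^2}{w_j}+\frac{S_{j-1}^2}{U_{j-1}}-\frac{S_j^2}{U_j}.$$
Since $v_1f_1=S_1\bar f_1$ and $S_{B_x}=0$, the first identity yields
$$\sum_jv_jf_j=\sum_{j\ge2}(f_j-\bar f_{j-1})\xi_j.$$
Since also $c_1=0$, the second identity shows that the first two sums in $R$ have total second derivative
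$$Q_1=\sum_x\sum_{j\ge2}c_j\xi_j^2/\omega_j.$$
Applying (3) and Lemma III.2 in both directions and averaging gives
$$|f_j-\bar f_{j-1}|\le L\sqrt{c_j}\,\big(\sqrt{c_j}+h_j+\bar h_{j-1}\big).$$

Hardy's inequality [18] states that $\int_0^\infty(t^{-1}\int_0^th)^2\,dt\le4\int_0^\infty h^2$ for $h\ge0$. Apply it to the function equal to $h_j$ on $(U_{j-1},U_j]$ and zero beyond $U_{B_x}$. On the $j$-th interval we have $t^{-1}\int_0^th\ge U_{j-1}\bar h_{j-1}/t$. The square of the right side integrates over that interval to $\omega_j\bar h_{j-1}^2$. Therefore
$$\sum_{j\ge2}\omega_j\bar h_{j-1}^2\le4\sum_jw_jh_j^2.$$
Using $\omega_j\le w_j$ and the inequalities of Cauchy–Schwarz and Minkowski,
$$\Big|\sum_x\sum_jv_jf_j\Big|\le L\sqrt{Q_1}\,\Big(\sqrt{|\pi|}+3\sqrt{\ell_p(\pi)}\Big)\le L\sqrt{10Q_1(|\pi|+\ell_p(\pi))}.$$

*Within blocks.* The third sums in $R$ have total second derivative
$$Q_2=\sum_x\sum_jc_jw_j\nabla^2\Psi_j(\mu_j)[u_j,u_j].$$
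By (4) and Cauchy–Schwarz,
$$\Big|\sum_x\sum_jw_j\langle f,u_j\rangle\Big|\le L\sqrt{Q_2(|\pi|+\ell_p(\pi))}.$$
Finally, $(\sqrt{10Q_1}+\sqrt{Q_2})^2\le11(Q_1+Q_2)$, and $Q_1+Q_2=\nabla^2R(\pi)[v,v]$. ∎

### C. Oracle Inequality

Suppose that $\varepsilon=\max\{\theta,3L\sqrt{\Lambda/n}\}\le1/2$, and put $\lambda=2\varepsilon n/\Lambda$. Given training teachers $p^{(1)},\dots,p^{(n)}$, define
$$\hat\pi=\arg\min_\pi\ \sum_{i=1}^n\ell_{p^{(i)}}(\pi)+\lambda R(\pi).\tag{5}$$
When $A=0$, let $\hat\pi$ be the trivial plan.

**Theorem III.5 (Relative Oracle Inequality).** *Fix $A\ge0$ and a menu satisfying Assumption R. For every plan $\pi$ with $|\pi|\le e^\Lambda A$,*
$$\mathbb E\,F(q_{\hat\pi})\le(1+C\varepsilon)F(q_\pi)+C\varepsilon(|\pi|+A).$$

*Proof.* If $A=0$, then $\pi=\hat\pi$. Assume $A>0$.

Every minimizer in (5) is positive. To see this, move from a boundary plan toward a positive plan. No summand has slope $+\infty$. An empty block gives slope $-\infty$ in one of the first two sums of $R$, and an empty label in a nonempty block does so in the third. The minimizer is then unique by strict convexity.

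Replace $p=p^{(1)}$ by an independent copy $p'$, and call the new minimizer $\hat\pi'$. Put $v=\hat\pi'-\hat\pi$ and
$$Q=\int_0^1\nabla^2R(\hat\pi+tv)[v,v]\,dt,$$
$$g=\ell_p(\hat\pi')-\ell_p(\hat\pi),\qquad g'=\ell_{p'}(\hat\pi)-\ell_{p'}(\hat\pi').$$
Each objective increases from its own minimizer by at least $\lambda$ times the Taylor remainder of $R$. The two remainders sum to $Q$, so $\lambda Q\le g+g'$.

Integrate Lemma III.4 along the segment, and use Cauchy–Schwarz and the convexity of $|\cdot|+\ell_p$. This gives
$$g^2\le\tfrac{11}2L^2Q\,T_p,\qquad T_p=|\hat\pi|+|\hat\pi'|+\ell_p(\hat\pi)+\ell_p(\hat\pi'),$$
and the same bound for $g'$ with $T_{p'}$. Consequently
$$g+g'\le\frac{11L^2}{\lambda}(T_p+T_{p'})\le\varepsilon(T_p+T_{p'}).$$
Write $E_{\rm out}=\mathbb E\,\ell_{p'}(\hat\pi)$ and $E_{\rm in}=\mathbb E\,\ell_p(\hat\pi)$. Both are finite because the menu is finite. Taking expectations and using symmetry,
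$$(1-\varepsilon)E_{\rm out}\le(1+\varepsilon)E_{\rm in}+2\varepsilon\,\mathbb E|\hat\pi|.$$
Comparing $\hat\pi$ with $\pi$ in (5) and applying Lemma III.3,
$$E_{\rm in}+2\varepsilon\,\mathbb E|\hat\pi|\le\mathbb E\,\ell_p(\pi)+8\varepsilon|\pi|+2\varepsilon A.$$
Combine the last two displays and apply (2). ∎

### D. Estimating the Scale

The variance $F^*$ cannot be estimated reliably, because rare teachers may dominate it. A lower moment is enough. Given *pilot* teachers $p_1,\dots,p_n$, set
$$\hat m=\frac1n\sum_{i=1}^nW(p_0,p_i)^{\alpha-1},\qquad A=3^\alpha\big((6\alpha+2)\hat m\big)^{\alpha/(\alpha-1)}.\tag{6}$$

**Lemma III.6 (Scale Estimate).** *For fixed $p_0$, we have $\mathbb EA\le CF(p_0)$. For every fixed $q$ with $F(q)<\infty$,*
$$\Pr\{A<D(p_0,q)\}\,\big(F(p_0)-F(q)\big)\le12\alpha\,n^{-1/\alpha}F(p_0).$$

*Proof.* The first claim is Jensen's inequality. For the second, we may assume $F(q)<F(p_0)$. For $p\sim P$, put
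$$X=W(p_0,p),\quad m=\mathbb EX^{\alpha-1},\quad\tau^\alpha=F(p_0),\quad d=W(p_0,q).$$
Minkowski's inequality gives $d\le2\tau$. The triangle inequality gives $F(q)\ge\mathbb E|X-d|^\alpha$.

The quantity $|X-d|^\alpha-X^\alpha$ is always at least $-\alpha dX^{\alpha-1}$. It is at least $(d/3)^\alpha$ when $X\le d/3$. Thus
$$0<F(p_0)-F(q)\le\alpha dm-(d/3)^\alpha\Pr\{X\le d/3\}.$$
Together with Markov's inequality for $\Pr\{X>d/3\}$, this gives $(d/3)^{\alpha-1}\le(3\alpha+1)m$. Hence $A<d^\alpha$ implies $\hat m<m/2$.

Split $X^{\alpha-1}$ according to whether $X\le t$, where $t=n^{1/\alpha}\tau$. Bounding the lower part by its variance and the upper part by its mean,
$$\mathbb E|\hat m-m|\le\sqrt{t^{\alpha-2}\tau^\alpha/n}+2\tau^\alpha/t=3n^{-1/\alpha}\tau^{\alpha-1}.$$
So $\Pr\{\hat m<m/2\}\le6n^{-1/\alpha}\tau^{\alpha-1}/m$. Multiply by $F(p_0)-F(q)\le2\alpha\tau m$. ∎

## IV. Variance-Reduction Guarantees

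Put $n=\lfloor(K-1)/2\rfloor$. Both operators use one teacher as the anchor, $n$ as pilots in (6), and $n$ others in (5). They return $q_{\hat\pi}$.

If $n=0$, or if the parameters below give $\varepsilon>1/2$, they return the anchor. The claimed ratio is then of constant order and follows from (1).

### A. Finite Vocabularies

*Proof of Theorem II.3(a).* If $\alpha<2$, then $\delta^{\alpha/2}$ is a metric whose square is the given cost. We may therefore assume $\alpha\ge2$.

In row $x$, use one single-label block for each token $y$, with position $y$ and radius $\delta(x,y)$. Take
$$\Lambda=1+2\log V,\qquad\theta=(\Lambda/n)^{1/\alpha},\qquad L=L_0.$$
Assumption R holds, and $\theta\le\varepsilon\le C\theta$.

Let $q$ minimize $F$, and condition on the anchor and pilots. If $D(p_0,q)\le A$, apply Theorem III.5 to an optimal coupling of $p_0$ and $q$. Otherwise apply it to the trivial plan. Taking expectations and using Lemma III.6,
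$$\mathbb E\,F(q_{\hat\pi})\le(1+C\varepsilon)\big(F^*+12\alpha n^{-1/\alpha}\,\mathbb EF(p_0)\big)+C\varepsilon\,\mathbb EF(p_0).$$
By (1), this is at most $(1+C\theta)F^*$. ∎

### B. Free Supports

Averages of $M$ pilot atoms approximate a barycenter to relative error $1/M$. Treating these $N^M$ averages as a vocabulary would give only the rate $(\log N/K)^{1/3}$. To reach the square root, we reveal each average gradually, through its partial averages and through Gaussian observations.

*Proof of Theorem II.4(a).* Take $\theta=1/K$, and let $M=2^J$ be the largest power of two not exceeding $n$.

*Step 1: the menu.* A label in row $x$ is a tuple $a=(x_1,\dots,x_M)$ with $x_i\in\operatorname{supp}p_i$. Define
$$y_j=2^{-j}\sum_{i\le2^j}x_i\qquad(0\le j\le J).$$
The position of $a$ is $y=y_J$. Its radius $r$ is the smallest number $2^i$, $i\in\mathbb Z$, satisfying
$$r\ge|y-x|,\qquad r\ge\max_j2^{3j/8}|y-y_j|,\qquad r^2\ge\frac1M\sum_i|x_i-x|^2.\tag{7}$$
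We add a label of radius zero at $x$. The tuple $(x,\dots,x)$, if it occurs, is identified with this label. Blocks consist of the labels of equal radius.

Put $r_{\max}=\max_i|x_i-x|$. Then $r_{\max}/\sqrt M\le r\le4Mr_{\max}$. In each row, $r_{\max}$ takes at most $MN$ values. Hence $\log B\le C\log(NK)$.

*Step 2: the block regularizer.* Fix a block of radius $r>0$. Set
$$\Lambda_0=2\log(4NK^4),\qquad\tau_j=r\,2^{-3j/4}/\sqrt{\Lambda_0}.$$
Draw $a\sim\mu$. Independently, draw standard Gaussian vectors $\zeta_0,\dots,\zeta_J$ in the finite-dimensional span of the pilot atoms. Define the nested observations
$$O_j=\big(x_1,\dots,x_{2^j};\ y+\tau_0\zeta_0,\dots,y+\tau_j\zeta_j\big).$$
Let $\nu_j$ be the following reference law. The first $2^j$ atoms are uniform on their pilots' supports. Given these atoms, the remaining entries are independent with laws $\mathcal N(y_i,\tau_i^2I)$, for $i\le j$. Define
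$$\Psi(\mu)=\sum_{j=0}^J2^{-5j/4}\,\mathrm{KL}\big(\mathrm{Law}_\mu(O_j)\,\|\,\nu_j\big).$$

By convexity and (7), the $j$-th divergence is at most
$$2^j\log N+\sum_{i\le j}\frac{r^22^{-3i/4}}{2\tau_i^2}\le C2^j\Lambda_0.$$
Thus $0\le\Psi\le C\Lambda_0$.

Since $O_J$ determines $a$, the last divergence is the negative Shannon entropy of $\mu$ plus a linear function. This gives strict convexity and the required boundary slope. Differentiating the finite mixtures shows that $\Psi$ is smooth at positive $\mu$, with
$$\nabla^2\Psi(\mu)[u,u]=\sum_j2^{-5j/4}\,\mathbb E\,s_j^2,\qquad s_j=\mathbb E\Big[\frac{u(a)}{\mu(a)}\,\Big|\,O_j\Big].$$

*Step 3: verification of (4).* Let $f$ be a $p$-potential. Put $\phi_j=\mathbb E[f(a)\mid O_j]$ and $\phi_{-1}=\mathbb Ef(a)$. We claim that
$$\mathbb E(f-\phi_j)^2\le C2^{-3j/2}\,r^2\,(r^2+\mathbb E_\mu k)\qquad(-1\le j\le J).\tag{8}$$

Let $(a',\zeta')$ be a conditionally independent copy of $(a,\zeta)$ given $O_j$, where $O_{-1}$ is constant. The left side of (8) equals $\mathbb E(f(a')-f(a))_+^2$. For $j=-1$, the claim follows from (3) and Lemma III.2.

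Let $j\ge0$ and $z=z_a$. The two copies share $y_j$, and $y'-y=\tau_j(\zeta_j-\zeta_j')$. If $|z-x|>Kr$, then (3) gives $f(a')\le f(a)$. Otherwise
$$f(a')-f(a)\le|y'-z|^2-|y-z|^2\le|y'-y_j|^2+2\langle y'-y,\,y_j-z\rangle.\tag{9}$$

Within each copy, the noise is independent of the label. Take a Gaussian union bound over the two copies and the at most $N$ atoms of $p$. With probability at least $1-K^{-4}$, every $z\in\operatorname{supp}p$ satisfies
$$\max\big\{|\langle\zeta_j,y_j-z\rangle|,\ |\langle\zeta'_j,y_j-z\rangle|\big\}\le\sqrt{\Lambda_0}\,|y_j-z|.$$
On this event, the right side of (9) is at most
$$2^{-3j/4}\big(r^2+4r(r+\sqrt{k(a)})\big).$$
Off this event it is at most $CKr^2$, which contributes at most $Cr^4K^{-2}$ to the second moment. Since $2^j\le K$, this proves (8).

For zero-sum $u$, we have $\langle f,u\rangle=\sum_{j=0}^J\mathbb E[(\phi_j-\phi_{j-1})s_j]$. Also $\mathbb E(\phi_j-\phi_{j-1})^2\le\mathbb E(f-\phi_{j-1})^2$. Cauchy–Schwarz and (8) give
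$$\langle f,u\rangle^2\le C\,\nabla^2\Psi(\mu)[u,u]\ r^2(r^2+\mathbb E_\mu k)\sum_{j\ge0}2^{-j/4}.$$
So Assumption R holds with $L=C$ and $\Lambda=C\log(NK)$. The resulting $\varepsilon$ is of order $\sqrt{\log(NK)/K}$.

*Step 4: a comparison plan.* Fix $q$ with $F(q)<\infty$, and draw $Y\sim q$ independently of the teachers. Let $p$ be a fresh teacher. Given $Y$ and the teachers, draw $X_0,\dots,X_M,X$ independently, using optimal couplings of $q$ with $p_0,\dots,p_M,p$. Choose these couplings by one fixed measurable rule.

Given the anchor and pilots, the law of the label $(X_1,\dots,X_M)$ in row $X_0$ is a plan $\pi$. Given $Y$ alone, the points $X_0,\dots,X_M,X$ are i.i.d., and their expected conditional variance is at most $F(q)$. Therefore
$$\mathbb E\,F(q_\pi)\le\mathbb E|y_J-X|^2\le(1+1/M)F(q).$$
For the same reason, $\mathbb E|y_J-y_j|^2\le2^{-j}F(q)$, while $\mathbb E|X_i-X_0|^2$ and $\mathbb E|y_J-X_0|^2$ are at most $2F(q)$. Bounding the maximum in (7) by a sum gives $\mathbb E|\pi|\le CF(q)$.

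Let $\mathcal E=\{D(p_0,q)\le A\}$. By (6), $W(p_0,p_i)\le n\sqrt A$. On $\mathcal E$, the $L^2$ norm of $X_i-X_0$ given the teachers is therefore at most
$$W(p_0,p_i)+2W(p_0,q)\le(n+2)\sqrt A.$$
Since $r\le4Mr_{\max}$, we obtain $|\pi|\le16M^3(n+2)^2A\le e^\Lambda A$ on $\mathcal E$, after enlarging the constant in $\Lambda$.

Apply Theorem III.5 to $\pi$ on $\mathcal E$, and to the trivial plan off $\mathcal E$. Since $F(q_\pi)\ge F^*$ always, Lemma III.6 and (1) give
$$\mathbb E\big[\mathbf 1_{\mathcal E}F(q_\pi)+\mathbf 1_{\mathcal E^c}F(p_0)\big]\le(1+1/M)F(q)+\big(F(q)-F^*\big)+Cn^{-1/2}F^*.$$
Also $\mathbb E(|\pi|+A)\le CF(q)$. Letting $F(q)\downarrow F^*$ proves $\mathbb EF(q_{\hat\pi})\le(1+C\varepsilon)F^*$. ∎

## V. Limits on All Aggregation Operators

### A. A Testing Bound

Take $2m$ distinct teachers $p_{i,\pm}$, a fixed population $P'$, and parameters $\eta\in(0,1]$ and $\gamma\in(0,1/2]$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ select $p_{i,\pm}$ with probability $\eta(1\pm\gamma\sigma_i)/(2m)$, and otherwise draw from $P'$.

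Let $F_\sigma$ be the objective of $P_\sigma$, and let $F_0$ be the objective obtained with $\gamma=0$. With $\Delta_i(q)=D(q,p_{i,-})-D(q,p_{i,+})$, we have
$$F_\sigma=F_0-\frac{\eta\gamma}{2m}\sum_i\sigma_i\Delta_i.\tag{10}$$

**Lemma V.1 (Assouad Bound).** *Suppose that every output $q$ of $G$ satisfies $F_0(q)\ge F_{\min}$ and $\max_i|\Delta_i(q)|\le H$. Then, for uniformly random $\sigma$,*
$$\mathbb E\,F_\sigma(G)\ge F_{\min}-H\eta\gamma^2\sqrt{\eta K/m}.$$

*Proof.* The KL divergence between two populations that differ in one sign is at most
$$\frac{\eta\gamma}{m}\log\frac{1+\gamma}{1-\gamma}\le\frac{3\eta\gamma^2}{m}.$$
Pinsker's inequality gives $\mathbb E[\sigma_i\Delta_i(G)]\le H\gamma\sqrt{3\eta K/(2m)}$. Substitute this in (10). ∎

### B. Finite Vocabularies

*Proof of Theorem II.3(b).* Let $m$ be the largest integer with $2^m+2m+2\le V$. Then $m\ge c\log V$.

The points of the space are the *sites* $s\in\{\pm1\}^m$, the $2m$ points $(i,\pm)$, and two points $o,o'$. Join every site to $o$ and $o'$ by edges of length $1$. For a parameter $t\ge1$, join $s$ to $(i,\pm)$ by an edge of length $t$ if $s_i=\pm1$, and of length $t+1$ otherwise. Use the shortest-path metric; every edge is a shortest path.

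Let $p_{i,\pm}$ be the point mass at $(i,\pm)$. Let $P'$ choose uniformly between the point masses at $o$ and $o'$. Take $\eta\le1/4$.

Under every $P_\sigma$, each site has cost at most $1-\eta+\eta(t+1)^\alpha$, and each other point has at least this cost. Since the teachers are point masses, $F_\sigma$ is linear. We may therefore assume that $G$ puts all its mass on sites.

On sites, $F_0$ is constant and $\Delta_i(s)=s_iH$, where $H=(t+1)^\alpha-t^\alpha\ge t^{\alpha-1}$. Compare Lemma V.1 with the value of (10) at the site $\sigma$. The average excess cost is at least $\eta\gamma H/4$ whenever $\gamma\sqrt{\eta K/m}\le1/4$. We choose the parameters as follows.

- For $\alpha\le2$, take $\eta=1/4$, $t=1$ and $\gamma=\frac12\min\{1,\sqrt{m/K}\}$.
- For $\alpha>2$, take $\eta=\frac14\min\{1,m/K\}$, $t=\eta^{-1/\alpha}$ and $\gamma=1/2$.

In both cases the excess is at least $c\rho_{V,K}$, while $F_\sigma^*\le1+2^\alpha$. ∎

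### C. Three-Dimensional Space

Under quadratic cost, a fine chain of atoms can relay mass almost for free. We use such chains to reproduce a similar testing problem in $\mathbb R^3$.

*Proof of Theorem II.4(b).* Let $m\ge2$, $M=2m$, $\eta=1$ and $\gamma=10^{-3}\min\{1,\sqrt{m/K}\}$. Number the teachers $u=(i,\pm)$ from $1$ to $M$, and the sign vectors $s$ from $1$ to $2^m$. Put
$$\chi(u,s)=\pm s_i,\qquad b(u,s)=1-\frac{M}{8(M-1)}\chi(u,s)\in[3/4,5/4].$$

*Step 1: the teachers.* Define the connected sets, or *wires*,
$$\Gamma_u=\{10u\}\times[0,10\cdot2^m]\times\{0\},$$
$$\Gamma'_s=\big([0,10M]\times\{10s\}\times\{10\}\big)\cup\bigcup_u\big(\{10u\}\times\{10s\}\times[\sqrt{b(u,s)},10]\big).$$
Wires of the same kind are at least $10$ apart. The gap between $\Gamma_u$ and $\Gamma'_s$ has squared length $b(u,s)$. The total length of all wires is at most $30M2^m$.

Subdivide the wires by nodes at spacing at most $h$, where $30hM^22^m=\gamma/100$. Include all junctions and gap endpoints among the nodes. There are at most $Cm^34^m\sqrt K$ nodes.

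Let $\nu$ give mass $M$ to each node. Fix a node $x_u$ on each $\Gamma_u$, and let $p_u$ be $\nu$ plus a unit mass at $x_u$. We work with these unnormalized measures, since a common normalization does not affect variance ratios.

*Step 2: a good consensus for each sign vector.* Fix $s$ and a node $x'_s\in\Gamma'_s$. Form $q_s$ from $\nu$ by removing $M-1$ units at $x'_s$ and placing one unit in each of the $M$ gaps adjacent to $\Gamma'_s$. Place each unit a fraction $1/M$ of the way across its gap, measured from $\Gamma'_s$.

To transport $q_s$ to $p_u$, move the unit in gap $u$ onto $\Gamma_u$ and relay it to $x_u$. Move the other $M-1$ units onto $\Gamma'_s$ and relay them to $x'_s$.

In a relay, each node on a simple path passes one unit of its own mass to the next node. Every node has enough mass for this, and a relay costs at most $h$ times its length. Since $\sum_ub(u,s)=M$,
$$D(q_s,p_u)\le\Big(1-\frac2M\Big)b(u,s)+\frac1M+\frac\gamma{100}\le\frac94.\tag{11}$$
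Under $P_\sigma$, the mean of $\chi(u,\sigma)$ is $\gamma$. Since $M\ge4$, it follows that
$$F_\sigma^*\le F_\sigma(q_\sigma)\le1-\frac1M-\frac\gamma{12}+\frac\gamma{100}.\tag{12}$$

*Step 3: the bound $F_0\ge1-1/M$.* Define $\psi_u$ to equal $\mathbf 1\{u=t\}-1/M$ on $\Gamma_t$, and $\chi(u,s)/8$ on $\Gamma'_s$. These values lie in $[-1/4,1]$, and $\sum_u\psi_u=0$ on every wire. For $y\in\mathcal X$, put
$$f_u(y)=\min_{\text{wires }\Gamma}\big(\operatorname{dist}(y,\Gamma)^2-\psi_u(\Gamma)\big).$$
Weak duality gives $D(q,p_u)\ge\int f_u\,dq+\int\psi_u\,dp_u$. The average of the last term over $u$ is $1-1/M$. It therefore suffices to prove $\sum_uf_u(y)\ge0$ for every $y$.

This is immediate if $y$ is at distance at least $1$ from all wires. Otherwise every minimizing wire is within distance $2$ of $y$, so at most one $\Gamma_t$ and one $\Gamma'_s$ occur as minimizers. Choose a minimizer for each $u$. If all choices agree, the claim follows from $\sum_u\psi_u=0$.

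In the remaining case, let $I$ be the set of teachers that choose $\Gamma_t$, and put $\beta=|I|/M$. Let $d_1,d_2$ be the distances from $y$ to $\Gamma_t$ and $\Gamma'_s$. Let $Z$ be the mean of $\mathbf 1\{u=t\}-\chi(u,s)/8$ over $I$, minus its mean over the complement of $I$. Then
$$\frac1M\sum_uf_u(y)=\beta d_1^2+(1-\beta)d_2^2-\beta(1-\beta)Z\ge\beta(1-\beta)\big(b(t,s)-Z\big).$$
Here we used $\beta d_1^2+(1-\beta)d_2^2\ge\beta(1-\beta)(d_1+d_2)^2$.

If $I=\{t\}$, then $Z=b(t,s)$. For every other $I$, we have $Z\le1/2+1/4\le b(t,s)$. This proves the bound.

*Step 4: conclusion.* By (11), any two teachers are within $W$-distance $3$. An output farther than $9/2$ from one teacher is therefore farther than $3/2$ from all of them. Replacing such an output by a fixed $q_s$ only improves it.

We may thus apply Lemma V.1 with $H=21$. By (12), the average excess cost is at least
$$\gamma\Big(\frac1{12}-\frac1{100}-\frac{21}{1000}\Big)\ge\frac\gamma{20},$$
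while $F_\sigma^*\le1$. Since $K\le N$, the number of nodes is at most $N$ for $m=\lfloor c\log N\rfloor$, provided that $N$ exceeds an absolute constant $N_0$.

If $N\le N_0$, then $K\le N_0$, and a constant lower bound suffices. An operator with finite variance ratio must return $p$ when all its inputs equal $p$, because the population concentrated on $p$ has $F^*=0$. Now take two equally likely point-mass teachers. With probability $2^{1-K}$ all inputs agree, and the output then costs $2F^*$. The ratio is therefore at least $2^{1-N_0}$. ∎

## VI. Design Principles for Subsampling an Ensemble

Independence can be supplied by sampling. The results therefore apply to a fixed ensemble whose teachers are related in any way.

**Corollary VI.1 (Logarithmic Subsampling).** *Let $p_1,\dots,p_T$ be arbitrary teachers with weights $w_1,\dots,w_T$ summing to one, and let $\varepsilon\in(0,1)$. From $K$ teachers sampled independently with these weights, one can construct $\hat q$ such that*
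$$\mathbb E\sum_tw_tD(\hat q,p_t)\le(1+\varepsilon)\inf_q\sum_tw_tD(q,p_t).$$
*It suffices to take $K=O(\varepsilon^{-\max\{\alpha,2\}}\log V)$ on $V$ tokens. For $N$-atom teachers in a Hilbert space with $\alpha=2$, it suffices to take $K=O(\varepsilon^{-2}\log(N/\varepsilon))$.*

*Proof.* Apply Theorems II.3(a) and II.4(a) to the population that selects $p_t$ with probability $w_t$. ∎

Teacher weights thus enter as sampling probabilities, and unsampled teachers need never be queried. Teacher-specific temperatures can be applied before aggregation. The operator estimates its own scale through (6), so it needs no prior bound on disagreement.

## VII. Comparison to Earlier Guarantees

**Table I. Guarantees for aggregation from $K$ teachers**

| Result | Setting | Guarantee |
|---|---|---|
| Linear pool [1] | Squared Euclidean error | Relative, $1/K$ |
| Empirical barycenter [5] | Regular transport potentials | Squared distance, $O(F^*/K)$ |
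| Mirror descent [7] | $V$ tokens | Additive, $\mathrm{diam}^\alpha\sqrt{\log V/K}$ |
| Coresets [9] | $N$ equal atoms in $\mathbb R^d$ | Relative, $\tilde O(\sqrt{dN/K})$ |
| Theorem II.3 | Any metric on $V$ tokens | Relative, $O((\log V/K)^{1/\max\{\alpha,2\}})$ |
| Theorem II.4 | $N$ atoms, any dimension | Relative, $O(\sqrt{\log(NK)/K})$ |

Our guarantees concern excess transport cost. They do not bound the distance to a particular barycenter, and they do not cover KL divergence. We also do not claim that our operators satisfy all five axioms of [1].

On a finite vocabulary, (5) is a convex program in at most $V^2$ variables. The free-support operator uses exponentially many labels, so Theorem II.4 is a statement about the number of teachers only.

## VIII. Conclusion

Relative, distribution-free variance reduction extends to Wasserstein aggregation, with a different law from the linear one. For quadratic cost on $V$ tokens, the optimal worst-case ratio is of order $\min\{1,\sqrt{\log V/K}\}$. In Hilbert space, the number of atoms per teacher replaces the vocabulary size, and the upper bound does not depend on the dimension.

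Two questions remain open here. One is whether $\log(NK)$ can be replaced by $\log N$ when $K$ is superpolynomial in $N$. The other is whether any dependence on $N$ is needed in the plane, where the wires of Section V cannot be kept apart.
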